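# Optimal Shifts for Generalized Block Circulant Preconditioners of Crank–Nicolson All-at-Once Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block $\alpha$-circulant preconditioner for the Crank–Nicolson all-at-once system consists of a scaled Fourier transform in time and $N$ independent shifted spatial solves, one per time step. The parameter $\alpha$ fixes both the shifts and the transform, whose condition number is about $1/\alpha$. We keep the transform and the standard normalization of the shifted systems, and ask which shifts are best. The criterion is the convergence factor of right-preconditioned GMRES as $N\to\infty$, in the worst case over negative semi-definite spatial matrices, with prefactors up to $\exp(o(N^{1/4}))$ allowed. For every fixed $\alpha\in(0,1]$ we determine the minimum $\rho_*(\alpha)$ of this factor over all shifts in the open right half-plane. It is attained in an explicit one-parameter family and satisfies

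$$
0.6116\,\alpha<\rho_*(\alpha)<\alpha e^{-\alpha/e},\qquad \rho_*(\alpha)=\alpha-\frac{\alpha^2}{e}+O(\alpha^3)\quad(\alpha\to0).
$$

The standard shifts, whose factor is $\alpha$ for $\alpha<1$, are therefore optimal to first order as $\alpha\to0$, but never exactly optimal. For $\alpha=1$ the transform is unitary and the standard preconditioner can be singular. In this case T. Chan's block circulant preconditioner has the factor $e^{-\xi}=0.6125\ldots$, where $\xi+\sinh\xi=1$. This is within $0.2\%$ of the optimum.

## 1. Introduction

We consider linear evolutionary partial differential equations (PDEs)

$$
\partial_tu=\mathcal Lu+f\quad\text{in }\Omega\times(0,T],\qquad u(\cdot,0)=u_0, \tag{1.1}
$$

where the spatial operator $\mathcal L$ is dissipative and independent of time. Diffusion, transport and wave problems can be written in this form. An all-at-once (AaO) method collects the $N$ steps of a time integrator into one block Toeplitz system. It becomes a parallel-in-time (PinT) method when that system is preconditioned by a matrix that can be diagonalized in time.

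Block circulant preconditioners for such systems were developed for boundary value methods [1, 2] and later for evolutionary PDEs [3]. The Strang-type circulant of the time derivative has a zero eigenvalue, and circulants that avoid it were proposed in [1, 4, 5]. Bertaccini and Ng [6] obtained an $O(\log N)$ iteration bound for conjugate gradients on the preconditioned normal equations. Hon [7] studied block versions of the Frobenius-optimal circulant of T. Chan [8].

A second approach multiplies the corner block of the Strang-type preconditioner by $\alpha\in(0,1)$. For stable one-step methods the resulting stationary iteration has a contraction bound $\alpha/(1-\alpha)$ [9, 10]. Lin and Ng [11] proved a mesh-independent GMRES rate for $\alpha=O(N^{-1/2})$. Lin, Li and Hon [12] recently gave sufficient smallness conditions on $\alpha$ for general block lower triangular Toeplitz systems, including non-Hermitian ones. A small $\alpha$ makes the transform ill-conditioned and amplifies roundoff [9]. The alternatives in [13] use a low-rank correction or interpolation over several values of $\alpha$.

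Our starting point is the work of Zhao, Li, Gu and Oosterlee [14] on the Crank–Nicolson (C-N) scheme. For negative semi-definite, diagonalizable spatial matrices, they enclose the preconditioned eigenvalues in an annulus. They prove a GMRES bound when the matrix is also normal and $\alpha=O(N^{-1/2})$. They further observe that the choice $\alpha=1$ breaks down for singular spatial matrices, as happens in their SABR examples, while $\alpha<1$ does not.

Lowering $\alpha$ has two effects in their algorithm. It moves the shifts of the spatial systems off the imaginary axis, and it makes the transform non-unitary. The two need not be linked, since any other shifts can be combined with the same transform and the same number of solves. This suggests the question studied here: *for a given transform, which shifts make GMRES converge fastest?* To our knowledge, it has not been considered before.

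We answer it for the worst case over negative semi-definite spatial matrices, for fixed $\alpha$ and $N\to\infty$, with the shifted systems normalized as in [14]. More specifically, we first damp the $\alpha$-circulant delay matrix by a scalar $1-\gamma/N$ and find the exact GMRES convergence factor $R(\alpha,\gamma)$. It equals $\alpha e^{-\gamma}$ up to the threshold $\gamma=\alpha/e$, and solves an explicit transcendental equation beyond it. The corresponding upper bound needs neither normality nor a small $\alpha$, and it covers T. Chan's preconditioner. We then prove that no choice of the $N$ complex shifts improves on $\min_\gamma R(\alpha,\gamma)$, even if the residual bound may carry a prefactor $\exp(o(N^{1/4}))$. Within this class, a factor below $0.6116$ therefore requires a non-unitary transform.

The paper is organized as follows. Section 2 recalls the C-N AaO system. Section 3 introduces the preconditioners and analyzes their spectra. Section 4 proves the GMRES estimates and the optimality theorem. Section 5 lists numerical values of the optimal factor, and Section 6 concludes.

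## 2. The C-N scheme and its AaO system

### 2.1. The C-N scheme

Let $N\ge2$, $\tau=T/N$, and let $A\in\mathbb R^{N_x\times N_x}$ discretize $\mathcal L$. We impose one condition on $A$ throughout.

**Assumption 1.** The matrix $A$ is negative semi-definite: $\boldsymbol y^\top A\boldsymbol y\le0$ for all $\boldsymbol y\in\mathbb R^{N_x}$.

Thus $A$ may be singular, non-normal or non-diagonalizable. Let $I_s$ be the identity of order $N_x$, and put

$$
\tilde A=\tau A,\qquad Q_1=I_s-\tfrac12\tilde A,\qquad Q_2=I_s+\tfrac12\tilde A,\qquad J=Q_2Q_1^{-1}.
$$

The C-N scheme is $Q_1\boldsymbol u^{n}=Q_2\boldsymbol u^{n-1}+\tau\boldsymbol f^{n-1/2}$ for $n=1,\dots,N$. Assumption 1 makes $Q_1$ invertible. It also gives $\|J\|_2\le1$, because $\|Q_2\boldsymbol y\|_2^2-\|Q_1\boldsymbol y\|_2^2=2\boldsymbol y^\top\tilde A\boldsymbol y$.

### 2.2. The AaO system

Let $I_t$ be the identity of order $N$, and let $S$ be the delay matrix, which has ones on the first subdiagonal and zeros elsewhere. The AaO system is

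$$
\mathcal M\boldsymbol u=\boldsymbol b,\qquad \mathcal M=(I_t-S)\otimes I_s-\tfrac12(I_t+S)\otimes\tilde A=I_t\otimes Q_1-S\otimes Q_2, \tag{2.1}
$$

where $\boldsymbol b^1=Q_2\boldsymbol u^0+\tau\boldsymbol f^{1/2}$ and $\boldsymbol b^n=\tau\boldsymbol f^{n-1/2}$ for $n\ge2$. Besides the Euclidean norm, we use $\|\boldsymbol b\|_{1,2}=\sum_n\|\boldsymbol b^n\|_2$. It satisfies

$$
\|\boldsymbol b\|_2\le\|\boldsymbol b\|_{1,2}\le\sqrt N\|\boldsymbol b\|_2,\qquad 
\|\boldsymbol b\|_{1,2}\le\|Q_2\boldsymbol u^0\|_2+\tau\sum_{n=1}^N\|\boldsymbol f^{n-1/2}\|_2. \tag{2.2}
$$

## 3. PinT preconditioners with free shifts and their spectral analysis

### 3.1. The PinT preconditioners

Fix $\alpha\in(0,1]$. Put $\theta=\alpha^{1/N}$, $\omega=e^{-2\pi\mathbf i/N}$ and

$$
\mathbb F=N^{-1/2}[\omega^{jl}]_{j,l=0}^{N-1},\qquad \Lambda_\alpha=\operatorname{diag}(1,\theta,\dots,\theta^{N-1}),\qquad V_\alpha=\Lambda_\alpha^{-1}\mathbb F^*.
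$$

Then $\|V_\alpha\|_2\|V_\alpha^{-1}\|_2=\theta/\alpha\le1/\alpha$, and

$$
Z_\alpha:=S+\alpha e_1e_N^\top=V_\alpha\operatorname{diag}(\theta\omega^j)V_\alpha^{-1}.
$$

An *$\alpha$-circulant* is a matrix $Y=V_\alpha\operatorname{diag}(y_0,\dots,y_{N-1})V_\alpha^{-1}$. These matrices are the polynomials in $Z_\alpha$, and all of them are Toeplitz. Replacing $S$ by $Y$ in (2.1) gives

$$
\mathcal P(Y)=(I_t-Y)\otimes I_s-\tfrac12(I_t+Y)\otimes\tilde A=I_t\otimes Q_1-Y\otimes Q_2. \tag{3.1}
$$

The preconditioner of [14] is $\mathcal P_\alpha=\mathcal P(Z_\alpha)$.

We call $Y$ *admissible* if $|y_j|<1$ for all $j$. Then $\mathcal P(Y)$ is nonsingular under Assumption 1. With the *shifts* $\sigma_j=2(1-y_j)/(1+y_j)$, the vector $\boldsymbol z=\mathcal P(Y)^{-1}\boldsymbol v$ is obtained as follows:

$$
\begin{aligned}
&\text{step-(a)}\quad \boldsymbol z_1=(V_\alpha^{-1}\otimes I_s)\boldsymbol v,\\
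&\text{step-(b)}\quad (\sigma_jI_s-\tilde A)\boldsymbol z_{2,j}=(1+\sigma_j/2)\,\boldsymbol z_{1,j},\quad j=0,\dots,N-1,\\
&\text{step-(c)}\quad \boldsymbol z=(V_\alpha\otimes I_s)\boldsymbol z_2.
\end{aligned} \tag{3.2}
$$

Choosing an admissible $Y$ is the same as choosing $N$ arbitrary shifts with $\Re\sigma_j>0$.

**Remark 1.** The factor $1+\sigma_j/2$ in step-(b) is the normalization implicit in [14]. It is the only one that makes the preconditioner exact when the time levels decouple, that is, when $Q_2=0$. We keep it throughout.

### 3.2. The spectral analysis

Let $Y$ be admissible. The right-preconditioned matrix is

$$
\mathcal B=\mathcal M\mathcal P(Y)^{-1}=(\mathcal I-S\otimes J)(\mathcal I-Y\otimes J)^{-1},
$$

where $\mathcal I$ is the identity of order $NN_x$. Define

$$
B(z)=(I_t-zS)(I_t-zY)^{-1},\qquad \Sigma(Y)=\bigcup_{|z|\le1}\operatorname{spec}B(z),
$$

$$
K(\nu)=(1-\nu)S+\nu Y,\qquad U(Y)=\{\nu\in\mathbb C:\ K(\nu)\text{ has spectral radius}<1\}.
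$$

The variables $\mu$ and $\nu$ are always related by the involution $\nu=\mu/(\mu-1)$, which sends $\mu=0,\infty,1$ to $\nu=0,1,\infty$.

**Lemma 3.1.** *The set $\Sigma(Y)$ is compact and connected, and it contains $1$ and the spectrum of $\mathcal B$. The involution maps its complement in the Riemann sphere onto $U(Y)$. The open set $U(Y)$ contains $0$ and $1$, and its components are simply connected.*

*Proof.* A Schur decomposition of $J$ makes $\mathcal B$ similar to a block triangular matrix with diagonal blocks $B(z)$, $z\in\operatorname{spec}J$. Hence $\operatorname{spec}\mathcal B\subset\Sigma(Y)$. Eigenvalues depend continuously on $z$, and $B(0)=I_t$. So $\Sigma(Y)$ is compact, and each of its points is joined to $1$ within $\Sigma(Y)$. For $\mu\ne1$,

$$
\mu I_t-B(z)=(\mu-1)\bigl(I_t-zK(\nu)\bigr)(I_t-zY)^{-1}. \tag{3.3}
$$

This matrix is invertible for all $|z|\le1$ exactly when $\nu\in U(Y)$. The complement of $U(Y)$ in the sphere is therefore connected, so the components of $U(Y)$ are simply connected. Finally, $K(0)=S$ and $K(1)=Y$. $\square$

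Let $\mathbb D$ be the open unit disc. For an open set $U\ni0$, put

$$
d(U)=\inf\{s\in(0,1):\ \text{some analytic }\psi:\mathbb D\to U\text{ has }\psi(0)=0,\ \psi(s)=1\},
$$

with $d(U)=1$ if no such map exists. Suppose that the component $G\ni0$ of $U$ is simply connected, contains $1$ and differs from $\mathbb C$. The Schwarz lemma then gives $d(U)=|\psi^{-1}(1)|$ for any Riemann map $\psi:\mathbb D\to G$ with $\psi(0)=0$. We set

$$
\rho(Y)=d(U(Y)),\qquad R(\alpha,\gamma)=d\bigl(\{\nu:|\alpha\nu e^{-\gamma\nu}|<1\}\bigr),\quad\gamma\in\mathbb C.
$$

The number $\rho(Y)$ is the classical asymptotic convergence factor of the set $\Sigma(Y)$; see [15]. The set defining $R(\alpha,\gamma)$ has simply connected components by the maximum principle.

**Lemma 3.2.** *If $U$ has simply connected components and $d(U)\le q$ with $q\in(0,1)$, then $U$ contains the disc $|\nu|<c_q:=(1-q)^2/(4q)$.*

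*Proof.* We may assume $U\ne\mathbb C$. For the Riemann map $\psi$ above, Koebe's growth theorem [16] gives $|\psi(s)|\le|\psi'(0)||s|/(1-|s|)^2$. Hence $|\psi'(0)|\ge4c_q$. By the one-quarter theorem [16], $\psi(\mathbb D)$ contains the disc of radius $|\psi'(0)|/4$. $\square$

We now turn to the *damped* matrices $Y=\eta Z_\alpha$ with $0<\eta\le1$ and $\alpha\eta<1$.

**Lemma 3.3.** *For $Y=\eta Z_\alpha$ we have $K(\nu)^N=g_N(\nu)I_t$, where*

$$
g_N(\nu)=\alpha\eta\nu\bigl(1-(1-\eta)\nu\bigr)^{N-1}.
$$

*Consequently $U(Y)=\{|g_N|<1\}$ and*

$$
\Sigma(Y)=\{\mu:\ |\mu-1|^N\le\alpha\eta\,|\mu|\,|\eta\mu-1|^{N-1}\}.
$$

*Proof.* The matrix $K(\nu)=(1-(1-\eta)\nu)S+\alpha\eta\nu\,e_1e_N^\top$ is a weighted cyclic permutation matrix, and the product of its weights is $g_N(\nu)$. Now apply Lemma 3.1. $\square$

For $\eta=1$, the set $\Sigma(Y)$ is the disc with diameter $[1/(1+\alpha),1/(1-\alpha)]$, which lies in the annulus of [14]. The next theorem evaluates $\rho(\eta Z_\alpha)$ for large $N$.

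**Theorem 3.1.** *Let $\alpha\in(0,1]$ and $\gamma\ge0$, with $(\alpha,\gamma)\ne(1,0)$. If $\eta_N\in(0,1]$ and $N(1-\eta_N)\to\gamma$, then $\rho(\eta_NZ_\alpha)\to R(\alpha,\gamma)\in(0,1)$. Moreover:*

*(i) If $\gamma\le\alpha/e$, then $R(\alpha,\gamma)=\alpha e^{-\gamma}$.*

*(ii) If $\gamma>\alpha/e$, define $\xi>0$ by*

$$
\xi+\sinh\xi=1+\log(\gamma/\alpha). \tag{3.4}
$$

*Then $R=R(\alpha,\gamma)$ is the unique solution of*

$$
R\exp\Bigl(-(\cosh\xi-1)\frac{1+R}{1-R}\Bigr)=\alpha e^{-\gamma} \tag{3.5}
$$

*in $(0,e^{-\xi}]$ if $\gamma\le1$, and in $[e^{-\xi},1)$ if $\gamma\ge1$. We have $R=e^{-\xi}$ exactly when $\gamma=1$.*

*Proof.* The polynomials $g_N$ converge locally uniformly to $g(\nu)=\alpha\nu e^{-\gamma\nu}$. Let $G_N$ and $G$ be the components containing $0$ of $\{|g_N|<1\}$ and $\{|g|<1\}$. Note that $[0,1]\subset G$. Let $\psi_N$ and $\psi$ be their Riemann maps, fixing $0$ with positive derivative. By symmetry, each map is real and increasing on $(-1,1)$, and maps this interval onto the real points of its image.

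Every compact subset of $G$ lies in $G_N$ for large $N$. Conversely, suppose that each compact subset of a domain containing $0$ lies in infinitely many $G_N$. Then $|g|\le1$ on this domain, hence $|g|<1$, and the domain lies in $G$. These two properties say that $G_N\to G$ in the sense of kernels. Carathéodory's kernel theorem [16] gives $\psi_N\to\psi$ and $\psi_N^{-1}\to\psi^{-1}$ locally uniformly. In particular,

$$
\rho(\eta_NZ_\alpha)=\psi_N^{-1}(1)\longrightarrow\psi^{-1}(1)=R(\alpha,\gamma).
$$

The function $g_N\circ\psi_N$ is a proper self-map of $\mathbb D$, and hence a finite Blaschke product. Its zeros and its positive derivative at $0$ determine it:

$$
g_N(\psi_N(s))=s\Bigl(\frac{\beta_N-s}{1-\beta_Ns}\Bigr)^{N-1}
=s\Bigl(1-(1-\beta_N)\frac{1+s}{1-\beta_Ns}\Bigr)^{N-1}.
$$

Here $\beta_N\in(0,1)$ is the preimage of $1/(1-\eta_N)$ if that point lies in $G_N$, and $\beta_N=1$ otherwise. Differentiation at $0$ gives

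$$
\beta_N^{N-1}=\alpha\eta_N\psi_N'(0)\longrightarrow\alpha\psi'(0)=:e^{-a},\qquad 0\le a<\infty.
$$

Thus $(N-1)(1-\beta_N)\to a$, and in the limit

$$
g(\psi(s))=h(s):=s\exp\Bigl(-a\frac{1+s}{1-s}\Bigr). \tag{3.6}
$$

If $a=0$, then $R=g(1)=\alpha e^{-\gamma}$ and $g'$ has no zero in $G$. This forces $\gamma\le\alpha/e$. Otherwise $0\le g\le\alpha/(e\gamma)<1$ on $[0,1/\gamma]$, and the critical point $1/\gamma$ would lie in $G$.

If $a>0$, write $a=\cosh\xi-1$ with $\xi>0$. Since $h'/h=1/s-2a/(1-s)^2$, the function $h$ increases on $(0,e^{-\xi})$ and decreases on $(e^{-\xi},1)$. Its maximum is $e^{-\xi-\sinh\xi}$. By (3.6), $\psi(e^{-\xi})$ is a critical point of $g$. So $\gamma>0$, $\psi(e^{-\xi})=1/\gamma$, and $\alpha/(e\gamma)=e^{-\xi-\sinh\xi}$. This is (3.4), and it shows that $\gamma>\alpha/e$. Equation (3.5) is $h(R)=g(1)$. The position of $R$ relative to $e^{-\xi}$ follows because $\psi$ is increasing. $\square$

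### 3.3. The best damping

We first show that complex values of $\gamma$ bring no gain.

**Lemma 3.4.** *For every $\gamma\in\mathbb C$, $R(\alpha,\gamma)\ge R(\alpha,|\gamma|)$.*

*Proof.* Write $\gamma=|\gamma|\zeta$. We may assume $\gamma\ne0$ and $\zeta\ne1$. Let $U=\{|\alpha\nu e^{-|\gamma|\nu}|<1\}$, with component $G\ni0$ and Riemann map $\psi$. A rotation shows that $R(\alpha,\gamma)=|\psi^{-1}(\zeta)|$ if $\zeta\in G$, and that $R(\alpha,\gamma)=1$ otherwise. So assume $\zeta\in G$.

Put $v=-\log|\psi^{-1}|$ on $G$ and $v=0$ on any other component of $U$. Let $H$ be the open half-plane of points closer to $\zeta$ than to $1$. The reflection in $\partial H$ is $\nu^*=\zeta\bar\nu$. For $\nu\in G\cap H$ we have $|\nu^*|=|\nu|$ and $\Re\nu^*>\Re\nu$, so $\nu^*\in U$. Hence $v(\nu)-v(\nu^*)$ is harmonic on $G\cap H$.

This difference tends to $0$ on $G\cap\partial H$, including at $0$, where the logarithmic singularities cancel. Its upper limit is at most $0$ on $\partial G$ and at infinity, because $v(\nu)\to0$ there and $v\ge0$. The maximum principle gives $v(\zeta)\le v(1)$. $\square$

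**Theorem 3.2.** *For each $\alpha\in(0,1]$, the minimum $\rho_*(\alpha)=\min_{\gamma\ge0}R(\alpha,\gamma)$ is attained at some $\gamma_*>\alpha/e$. It satisfies*

$$
0.6116\,\alpha<\rho_*(\alpha)<\alpha e^{-\alpha/e},\qquad \rho_*(\alpha)=\alpha-\frac{\alpha^2}e+O(\alpha^3)\quad(\alpha\to0).
$$

*Proof.* The kernel argument above also shows that $R(\alpha,\gamma)$ is continuous in $\gamma>0$. It decreases on $[0,\alpha/e]$. For $\gamma\ge e\alpha$, the point $-\gamma^{-1}\log(\gamma/\alpha)$ lies outside $\{|g|<1\}$. Lemma 3.2 therefore gives $R\to1$ as $\gamma\to\infty$, so the minimum is attained.

For $\gamma>\alpha/e$, equations (3.4) and (3.5) read

$$
\gamma=\alpha e^{\xi+\sinh\xi-1},\qquad \log R=\log\alpha-\gamma+(\cosh\xi-1)\frac{1+R}{1-R}. \tag{3.7}
$$

As $\xi\downarrow0$, they give $\log R=\log\alpha-\alpha/e-2\alpha\xi/e+O(\xi^2)$. Hence $\rho_*(\alpha)<\alpha e^{-\alpha/e}$ and $\gamma_*>\alpha/e$.

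For $\gamma\ne1$, the root $R$ of (3.5) is simple and depends smoothly on $\xi$. Differentiating (3.7), we find that a minimizer $\gamma_*\ne1$ satisfies

$$
\frac{1+R}{1-R}=\gamma_*\coth(\xi/2). \tag{3.8}
$$

Let $\alpha=1$. If $\gamma_*=1$, then $\xi+\sinh\xi=1$, so $\xi=0.49007\ldots$ and $R=e^{-\xi}=0.61258\ldots$. Otherwise, the logarithm of the right-hand side of (3.8) is

$$
m(\xi)=\xi+\sinh\xi-1+\log\coth(\xi/2).
$$

Its derivative $1+\cosh\xi-1/\sinh\xi$ is increasing, and

$$
m'(0.45)<0<m'(0.46)<0.009,\qquad m(0.46)>1.4234.
$$

Convexity gives $\min m>1.4233>\log4.15$. In both cases $\rho_*(1)>3.15/5.15>0.6116$.

For general $\alpha$, let $\psi$ be the Riemann map belonging to $(\alpha,\gamma_*)$. By the Schwarz lemma, $\chi(s)=\psi(\alpha s)$ satisfies $|\chi(s)e^{-\gamma_*\chi(s)}|\le|s|$. Also $\chi(\rho_*(\alpha)/\alpha)=1$, with $\rho_*(\alpha)/\alpha<1$. Thus $\rho_*(1)\le R(1,\gamma_*)\le\rho_*(\alpha)/\alpha$, which proves the lower bound.

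Finally, let $\alpha\to0$. Lemma 3.2 with $q=\alpha$ gives $\alpha c_\alpha e^{\gamma_*c_\alpha}\le1$, so $\gamma_*=O(\alpha)$. Then (3.8) applies and gives $\tanh(\xi/2)\le\gamma_*$, so $\xi=O(\alpha)$. By (3.7), $\gamma_*=\alpha/e+O(\alpha^2)$ and $\log\rho_*(\alpha)=\log\alpha-\alpha/e+O(\alpha^2)$. $\square$

## 4. Convergence rate of the preconditioned GMRES method

We use right-preconditioned GMRES with zero initial guess, as in the experiments of [14]. Let $\Pi_k$ be the set of polynomials of degree at most $k$ with $p(0)=1$. Without restarts, the true residual satisfies $\|\boldsymbol r_k\|_2=\min_{p\in\Pi_k}\|p(\mathcal B)\boldsymbol b\|_2$. Define

$$
W_k(Y)=\sup_{A,\,\boldsymbol b}\frac{\|\boldsymbol r_k\|_2}{\|\boldsymbol b\|_2}.
$$

The supremum runs over all matrices $A$, of any order, that satisfy Assumption 1, and over all complex $\boldsymbol b\ne\boldsymbol0$. For real $Y$, real right-hand sides give the same supremum: replace $A$ by $A\oplus A$ and each $\boldsymbol b^n$ by $(\Re\boldsymbol b^n,\Im\boldsymbol b^n)$.

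Fix $\alpha$, and let $(Y_N)$ be a family of admissible $\alpha$-circulants of order $N$, defined for infinitely many $N$. We call $q\in(0,1)$ a *uniform rate* of the family if, for all large $N$,

$$
W_k(Y_N)\le C_Nq^k\quad\text{for all }k\ge0,\qquad\text{where }C_N\ge1,\quad \log C_N=o(N^{1/4}). \tag{4.1}
$$

The *convergence factor* of the family is the infimum of its uniform rates, or $1$ if it has none.

**Remark 2.** Condition (4.1) allows any polynomial prefactor, but some restriction on $C_N$ is needed. For $Y=0$, which is block Jacobi preconditioning, $\Sigma(Y)=\{1\}$ and GMRES terminates within $N$ steps. So $W_k\le q^{-N}q^k$ for every $q\in(0,1)$, although information advances by only one time level per iteration. In particular, eigenvalues alone cannot identify the best shifts.

### 4.1. The damped preconditioners

The following lemma uses a minimax argument of the kind that relates worst-case and ideal GMRES in [17, 18].

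**Lemma 4.1.** *For every admissible $Y$ and every $k$, there is $p\in\Pi_k$ with $\|p(B(z))\|_2\le W_k(Y)$ for all $|z|\le1$. Moreover, $W_k(Y)\ge\rho(Y)^k$.*

*Proof.* Take finitely many pairs $(z_i,v_i)$ with $|z_i|=1$, $z_i\ne-1$ and unit vectors $v_i\in\mathbb C^N$. Take weights $\pi_i\ge0$ with sum $1$. The numbers $2(z_i-1)/(z_i+1)$ are purely imaginary. So a real skew-symmetric $\tilde A$, built from $2\times2$ blocks, has them as eigenvalues with orthonormal eigenvectors $x_i$. Then $Jx_i=z_ix_i$. The choice $\boldsymbol b=\sum_i\sqrt{\pi_i}\,v_i\otimes x_i$ yields

$$
\min_{p\in\Pi_k}\sum_i\pi_i\|p(B(z_i))v_i\|_2^2\le W_k(Y)^2.
$$

The sum is convex in $p$ and linear in $\pi$, and $\pi$ ranges over a compact simplex. The minimax theorem gives $\inf_p\max_i\|p(B(z_i))v_i\|_2\le W_k(Y)$.

Now consider the seminorms $p\mapsto\|p(B(z))v\|_2$ for all such pairs $(z,v)$, and factor out their common kernel from the polynomials of degree at most $k$. On this finite-dimensional quotient, the maximum of suitable finitely many seminorms is a norm. Include these in every finite family. The infimum is then attained, and the sets of $p\in\Pi_k$ that meet the bound have compact images in the quotient. By the finite intersection property, one $p$ serves all pairs. Continuity and the maximum principle extend the bound to $|z|\le1$.

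It follows that $|p|\le W_k(Y)$ on $\Sigma(Y)$. If $0$ lies in a bounded component of $\mathbb C\setminus\Sigma(Y)$, then $1=|p(0)|\le W_k(Y)$. If $\Sigma(Y)=\{1\}$, then $\rho(Y)=0$. In the remaining case, let $\Phi$ map the unbounded component conformally onto $\{|w|>1\}$, fixing $\infty$. Lemma 3.1 gives $|\Phi(0)|=1/\rho(Y)$, and the maximum principle for $p/\Phi^k$ gives $\rho(Y)^k\le W_k(Y)$. $\square$

**Theorem 4.1.** *Let $\alpha,\gamma,\eta_N$ be as in Theorem 3.1, and let $R(\alpha,\gamma)<q<1$. There are constants $C$ and $N_0$, depending only on $\alpha$, $q$ and the sequence $(\eta_N)$, such that GMRES with the preconditioner $\mathcal P(\eta_NZ_\alpha)$ satisfies*

$$
\|\boldsymbol r_k\|_2\le Cq^k\|\boldsymbol b\|_{1,2} \tag{4.2}
$$

*for all $k\ge0$, all $N\ge N_0$, all $\boldsymbol b$ and all $A$ satisfying Assumption 1. The convergence factor of the family $(\eta_NZ_\alpha)$ is exactly $R(\alpha,\gamma)$.*

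*Proof.* Write $R=R(\alpha,\gamma)$ and $Y=\eta_NZ_\alpha$, and let $G$ be as in the proof of Theorem 3.1. The image of $G$ in the $\mu$-sphere contains $0$ and $\infty$. Let $\Phi$ map it conformally onto the exterior of the unit disc, fixing $\infty$. Then $|\Phi(0)|=1/R$. Put $\kappa=q/R\in(1,1/R)$ and $\Gamma=\{|\Phi|=\kappa\}$.

The set $\{|\Phi|\ge\kappa\}$ corresponds to a compact subset of $G$. On that subset $|g_N|\le1-\epsilon$ for some $\epsilon>0$ and all $N\ge N_0$. By Lemmas 3.1 and 3.3, the curve $\Gamma$ encloses the spectrum of $\mathcal B$.

We next bound the resolvent on $\Gamma$. The computation in (3.3), together with $K(\nu)-Y=(\nu-1)(Y-S)$, gives

$$
(\mu\mathcal I-\mathcal B)^{-1}=(\nu-1)\mathcal I+(\nu-1)^2\bigl((Y-S)\otimes J\bigr)\bigl(\mathcal I-K(\nu)\otimes J\bigr)^{-1}. \tag{4.3}
$$

By Lemma 3.3,

$$
\bigl(\mathcal I-K(\nu)\otimes J\bigr)^{-1}=\sum_{n=0}^{N-1}K(\nu)^n\otimes J^n\bigl(I_s-g_N(\nu)J^N\bigr)^{-1}.
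$$

Each block of this sum comes from a single $n$. Its scalar coefficient is a product of $n$ weights of $K(\nu)$, at most one of which is the corner weight. Since $\|J\|_2\le1$, each block has norm at most

$$
\epsilon^{-1}(1+|\nu|)\exp\bigl(N(1-\eta_N)|\nu|\bigr)\le C_1\qquad(\mu\in\Gamma).
$$

Thus every block of $(\mathcal I-K(\nu)\otimes J)^{-1}\boldsymbol b$ has norm at most $C_1\|\boldsymbol b\|_{1,2}$. The moduli of all entries of $Y-S$ add up to $(N-1)(1-\eta_N)+\alpha\eta_N$, which is bounded in $N$. So (4.3) yields

$$
\|(\mu\mathcal I-\mathcal B)^{-1}\boldsymbol b\|_{1,2}\le C_2\|\boldsymbol b\|_{1,2}\qquad(\mu\in\Gamma), \tag{4.4}
$$

with $C_2$ independent of $N$ and $A$.

Let $F_k$ be the Faber polynomial, that is, the polynomial part of $\Phi^k$ at infinity. Fix $\kappa'\in(1,\kappa)$. For $|\Phi(\mu)|>\kappa'$, Cauchy's formula gives

$$
F_k(\mu)=\Phi(\mu)^k+\frac1{2\pi\mathbf i}\oint_{|\Phi|=\kappa'}\frac{\Phi(\zeta)^k}{\zeta-\mu}\,d\zeta.
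$$

Hence $|F_k|\le2\kappa^k$ on $\Gamma$ and $|F_k(0)|\ge R^{-k}/2$ for $k\ge k_0$. So $p_k=F_k/F_k(0)\in\Pi_k$ satisfies $|p_k|\le4q^k$ on $\Gamma$. Integrating $p_k$ against the resolvent and using (4.4), we obtain

$$
\|\boldsymbol r_k\|_2\le\|p_k(\mathcal B)\boldsymbol b\|_{1,2}\le Cq^k\|\boldsymbol b\|_{1,2}.
$$

For $k<k_0$, use $\|\boldsymbol r_k\|_2\le\|\boldsymbol b\|_{1,2}$ and enlarge $C$.

By (2.2), every $q\in(R,1)$ is a uniform rate with $C_N=C\sqrt N$. Conversely, letting $k\to\infty$ in (4.1) and using Lemma 4.1 shows that a uniform rate $q$ satisfies $q\ge\rho(\eta_NZ_\alpha)$ for large $N$. Theorem 3.1 then gives $q\ge R$. $\square$

By (2.2), estimate (4.2) is mesh-independent in the natural norm of the data. When the source term vanishes, $\|\boldsymbol b\|_{1,2}=\|\boldsymbol r_0\|_2$, so it bounds the usual relative residual.

**Corollary 4.1.** *The following statements hold for the convergence factor defined by (4.1).*

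*(i) For $\alpha<1$, the standard preconditioner $\mathcal P_\alpha$ has the factor $\alpha$.*

*(ii) If the scaling $\Lambda_\alpha$ is deleted from steps (a) and (c) of $\mathcal P_\alpha$, the factor becomes $R(1,\log(1/\alpha))$. This still equals $\alpha$ if and only if $\alpha\ge e^{-1/e}=0.6922\ldots$.*

*(iii) T. Chan's block circulant preconditioner for (2.1) has the factor $e^{-\xi}=0.61258\ldots$, where $\xi+\sinh\xi=1$.*

*Proof.* Part (i) is the case $\gamma=0$. Deleting the scaling gives $Y=\alpha^{1/N}Z_1$, so $\gamma=\log(1/\alpha)$. By Theorem 3.1, $R(1,\gamma)=e^{-\gamma}$ for $\gamma\le1/e$, and $R(1,\gamma)>e^{-\gamma}$ otherwise. For (iii), the circulant nearest to $S$ in the Frobenius norm is $(1-1/N)Z_1$, so $\alpha=\gamma=1$. $\square$

### 4.2. Optimality among all shifts

Let $(Y_N)$ now be any admissible family with a uniform rate $q$. Write the eigenvalues of $Y=Y_N$ as

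$$
y_j=\theta\omega^j(1-\delta_j),\qquad j=0,\dots,N-1.
$$

The next two lemmas show that (4.1) forces the $\delta_j$ to be small. Implied constants depend only on $\alpha$ and $q$.

**Lemma 4.2.** *The sum $L_N=\sum_j|\delta_j|$ satisfies $L_N=O(1+\log C_N)=o(N^{1/4})$.*

*Proof.* Let $k\ge1$ be the least integer with $C_Nq^{k/2}\le\alpha$, so that $k=O(1+\log C_N)$. Lemma 4.1 provides $p\in\Pi_k$ with

$$
\|V_\alpha^{-1}p(B(z))V_\alpha\|_2\le q^{k/2}\qquad(|z|=1).
$$

Compare $B(z)$ with

$$
B_0(z)=(I_t-zZ_\alpha)(I_t-zY)^{-1}=V_\alpha\operatorname{diag}(b_j(z))V_\alpha^{-1},\qquad b_j(z)=\frac{1-z\theta\omega^j}{1-zy_j}.
$$

The range of $B-B_0$ is spanned by $e_1$. Hence the range of $p(B)-p(B_0)$ lies in the span of $e_1,B_0e_1,\dots,B_0^{k-1}e_1$. So $\operatorname{diag}(p(b_j(z)))$ differs from a matrix of norm at most $q^{k/2}$ by a matrix of rank at most $k$. Therefore

$$
\#\{j:|p(b_j(z))|>q^{k/2}\}\le k\qquad(|z|=1). \tag{4.5}
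$$

Write $p(\mu)=\prod_i(1-\mu/\mu_i)$ and put $\hat p(x)=\prod_i(1-x/|\mu_i|)$. Then $|p(\mu)|\ge|\hat p(|\mu|)|$. Let

$$
E=\{x\in[0,\tfrac12]:|\hat p(x)|>q^{k/2}\}.
$$

We use the Remez inequality [19, Theorem 5.1.1]. If a real polynomial of degree at most $k$ is bounded by $1$ on a fraction at least $1-\epsilon$ of an interval, then on the whole interval it is bounded by

$$
T_k\Bigl(\frac{1+\epsilon}{1-\epsilon}\Bigr)\le\Bigl(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\Bigr)^k,
$$

where $T_k$ is the Chebyshev polynomial. Fix $\epsilon\in(0,1)$ with $\sqrt q\,(1+\sqrt\epsilon)<1-\sqrt\epsilon$. Since $\hat p(0)=1$, the measure of $E$ exceeds $\epsilon/2$.

Consider an index $j$ with $\theta|\delta_j|>8(1-\theta)/\epsilon$, and set

$$
w(\vartheta)=b_j(\omega^{-j}e^{\mathbf i\vartheta})=\frac{1-\theta e^{\mathbf i\vartheta}}{1-\theta e^{\mathbf i\vartheta}(1-\delta_j)}.
$$

The condition on $\delta_j$ gives $|w(0)|<\epsilon/4$, and $|y_j|<1$ gives $|w(\pi)|>1/2$. So $|w|$ takes every value in $E\cap[\epsilon/4,1/2]$, a set of measure greater than $\epsilon/4$. Wherever $|w|\le1/2$, differentiation gives

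$$
|w'|=\frac{|1-w|^2}{\theta|\delta_j|}\le\frac9{4\theta|\delta_j|}.
$$

Hence $|b_j(z)|\in E$ on a subset of the unit circle of length at least $\epsilon\theta|\delta_j|/9$. On that subset $|p(b_j(z))|>q^{k/2}$. By (4.5), these lengths add up to at most $2\pi k$. Adding the remaining indices, we get

$$
\theta L_N\le\frac{18\pi k+8N(1-\theta)}{\epsilon}.
$$

Since $\theta\ge\alpha$ and $N(1-\theta)\le\log(1/\alpha)$, the claim follows. $\square$

**Lemma 4.3.** *We have $\sum_j|\delta_j|^2\to0$ as $N\to\infty$.*

*Proof.* Lemma 4.1 and (4.1) give $\rho(Y_N)\le q$. By Lemma 3.2, $K(\nu)$ has spectral radius less than $1$ for $|\nu|<c_q$. For $|z|=1$, the function

$$
H_z(\nu)=\frac1N\operatorname{tr}\bigl[(I_t+zK(\nu))(I_t-zK(\nu))^{-1}\bigr]
$$

is therefore analytic with positive real part on this disc, and $H_z(0)=1$. Carathéodory's coefficient inequality [16] gives $|H_z'(0)|\le2/c_q$. Expansion in powers of $z$ shows that

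$$
H_z'(0)=\frac2N\sum_{m=1}^Nmz^m\operatorname{tr}(S^{m-1}Y).
$$

The matrices $Y$ and $Z_\alpha^{m-1}Y$ are Toeplitz, and the $m$-th row of $Z_\alpha^{m-1}$ is $e_1^\top$. Thus

$$
\operatorname{tr}(S^{m-1}Y)=(N-m+1)Y_{1m},\qquad \operatorname{tr}(Z_\alpha^{m-1}Y)=NY_{1m}.
$$

Put $\hat\delta_m=\sum_j\delta_j\omega^{jm}$. For $1\le m\le N-1$, the second trace equals $\theta^m\sum_j\omega^{jm}(1-\delta_j)=-\theta^m\hat\delta_m$. Parseval's identity in $z$ and the bound $\theta^m\ge\alpha$ now give

$$
\sum_{m=1}^{N-1}\Bigl(\frac{m(N-m)}{N^2}\Bigr)^2|\hat\delta_m|^2\le\frac1{(\alpha c_q)^2}.
$$

Let $\ell\ge1$. At most $3\ell$ indices $m\in\{0,\dots,N-1\}$ have $\min(m,N-m)<\ell$, and for them we use $|\hat\delta_m|\le L_N$. The others satisfy $m(N-m)\ge\ell N/2$. Hence

$$
N\sum_j|\delta_j|^2=\sum_{m=0}^{N-1}|\hat\delta_m|^2\le3\ell L_N^2+\frac{4N^2}{(\alpha c_q\ell)^2}.
$$

The choice $\ell=(N/(1+L_N))^{2/3}$ gives $\sum_j|\delta_j|^2=O\bigl((1+L_N)^{4/3}N^{-1/3}\bigr)$. This tends to $0$ by Lemma 4.2. $\square$

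We can now answer the question posed in the introduction.

**Theorem 4.2.** *Fix $\alpha\in(0,1]$. Every family of preconditioners (3.1) with admissible $\alpha$-circulants $Y_N$ has a convergence factor, in the sense of (4.1), of at least $\rho_*(\alpha)$. Equality holds for $Y_N=(1-\gamma_*/N)Z_\alpha$, with $\gamma_*$ from Theorem 3.2.*

*Proof.* The equality follows from Theorem 4.1. For the lower bound, let $q$ be a uniform rate of $(Y_N)$. Since $Z_\alpha e_N=\alpha e_1$,

$$
K(\nu)=Z_\alpha\bigl(D(\nu)-(1-\nu)e_Ne_N^\top\bigr),\qquad D(\nu)=V_\alpha\operatorname{diag}(1-\nu\delta_j)V_\alpha^{-1}.
$$

When $D(\nu)$ is invertible, its inverse is Toeplitz, with diagonal entries $N^{-1}\sum_j(1-\nu\delta_j)^{-1}$. The matrix determinant lemma gives the polynomial identity

$$
\Delta_N(\nu):=(-1)^{N-1}\det K(\nu)=\alpha\nu\prod_j(1-\nu\delta_j)\cdot\frac1N\sum_j\frac{1-\delta_j}{1-\nu\delta_j}.
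$$

Put $\gamma_N=\sum_j\delta_j$. By Lemma 4.3,

$$
\Delta_N(\nu)=\alpha\nu e^{-\gamma_N\nu}\bigl(1+o(1)\bigr) \tag{4.6}
$$

uniformly on compact sets.

On $U(Y_N)$ we have $|\Delta_N|<1$, and this set contains the disc $|\nu|<c_q$. Choose $\nu$ with $|\nu|=c_q/2$ and $\gamma_N\nu=-|\gamma_N|c_q/2$. Then (4.6) shows that $(\gamma_N)$ is bounded. Along a subsequence, $\gamma_N\to\gamma\in\mathbb C$.

For large $N$, the set $U(Y_N)$ is bounded because $\Delta_N$ is a nonconstant polynomial. Its component containing $0$ also contains $1$, because $\rho(Y_N)\le q<1$. Let $\psi_N$ be the Riemann map onto this component with $\psi_N(0)=0$ and $\psi_N(\rho(Y_N))=1$. The Schwarz lemma gives

$$
|\Delta_N(\psi_N(s))|\le|s|,\qquad |\psi_N'(0)|\le\frac1{|\Delta_N'(0)|}\longrightarrow\frac1\alpha.
$$

By the growth theorem, the maps $\psi_N$ are locally uniformly bounded. Along a further subsequence, $\psi_N\to\psi$ locally uniformly and $\rho(Y_N)\to s_0\le q$. In the limit,

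$$
\psi(0)=0,\qquad\psi(s_0)=1,\qquad|\alpha\psi(s)e^{-\gamma\psi(s)}|\le|s|<1\quad(s\in\mathbb D).
$$

The definition of $R$ and Lemma 3.4 now give

$$
q\ge s_0\ge R(\alpha,\gamma)\ge R(\alpha,|\gamma|)\ge\rho_*(\alpha).\qquad\square
$$

**Remark 3.** The upper bound (4.2) uses only $\|J\|_2\le1$, so it carries over to any contractive one-step method. The lower bound uses a special property of the C-N scheme: its stability function maps the imaginary axis onto the unit circle without the point $-1$. The proof of Lemma 4.1 shows that skew-symmetric matrices already force this bound. For narrower classes, such as symmetric $A$, Theorem 4.2 gives no lower bound.

## 5. Numerical values

Table 1 compares the standard shifts, the threshold damping $\gamma=\alpha/e$ and the optimal damping. The last two columns are rounded numerical solutions of the scalar equations (3.7) and (3.8). They are not used in the proofs, and no PDE experiments are reported here.

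**Table 1.** Worst-case convergence factors for a fixed transform $V_\alpha$.

| $\alpha$ | standard shifts | $\gamma=\alpha/e$ | $\rho_*(\alpha)$ | $\gamma_*$ |
|---|---|---|---|---|
| $1$ | not admissible | $0.6922$ | $0.6120$ | $0.904$ |
| $0.5$ | $0.5$ | $0.4160$ | $0.3965$ | $0.325$ |
| $0.1$ | $0.1$ | $0.0964$ | $0.0961$ | $0.042$ |

For $\alpha=1$, T. Chan's choice $\gamma=1$ is close to $\gamma_*$. By Theorem 3.2, its factor $0.61258\ldots$ exceeds the optimum by less than $0.2\%$. Asymptotically, this factor corresponds to about $4.7$ iterations per decimal digit in the worst case. At $\alpha=0.1$, optimizing the shifts lowers the factor by only about $4\%$.

## 6. Concluding remarks

We have determined the best shifts for the preconditioners (3.1) when the transform $V_\alpha$ is fixed and $N\to\infty$, in the worst case over negative semi-definite spatial matrices. Although $N$ complex shifts are available, one real damping parameter attains the optimum.

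The result separates the two roles of $\alpha$. Moving the shifts suffices for mesh-independent convergence in the sense of (4.2), even with a unitary transform and a singular spatial matrix. A small convergence factor requires the non-unitary scaling, since no shifts in this class reach $0.6116\,\alpha$.

Two extensions remain open. We have not allowed the $N$ systems in step-(b) to be rescaled independently, which would cover general preconditioners $C_1\otimes I_s-C_2\otimes\tilde A$ with $\alpha$-circulant $C_1$ and $C_2$. We have also not optimized over narrower classes of spatial matrices, such as sectorial ones, for which other shifts may be better.
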